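# Approximating two-machine scheduling parameterized by partial order width: lower bounds under ETH and SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ asks for a shortest non-preemptive schedule of $n$ precedence-constrained jobs of lengths 1 and 2 on two identical machines. For partial orders of fixed width $w$, dynamic programming solves it in $n^{w+O(1)}$ time, and van Bevern et al. (DOOR 2016) proved it W[2]-hard parameterized by $w$. We give conditional lower bounds for approximating it.

Under the Exponential Time Hypothesis (ETH), there is a constant $\varepsilon>0$, independent of $w$, such that no $(1+\varepsilon)$-approximation runs in $f(w)\cdot n^{o(w)}$ time. Under the Strong ETH (SETH), for every $\delta>0$ there is an $\varepsilon>0$ such that, for every $w\ge5$, no $(1+\varepsilon)$-approximation runs in $O(n^{(1-\delta)(w-3)})$ time. Here, $\varepsilon$ has to tend to zero with $\delta$. The lower bounds come from a constant-gap version of Binary Shuffle Product. They also hold for two further special cases of resource-constrained project scheduling.

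## 1 Introduction

We ask whether a narrow partial order makes it easier to find near-optimal solutions to the following problem.

**Problem 1.1 (Resource-constrained project scheduling, RCPSP).**

*Input:* A partial order on $n$ jobs, resources with capacities, and, for each job $j$, a length $p_j\in\mathbb N$ and a demand for each resource.

*Find:* Integer starting times of minimum makespan $C_{\max}$ such that each job starts after its predecessors end, and the jobs running at any one time respect all capacities.

Scheduling on $m$ identical machines is the case of one resource of capacity $m$ and unit demands. If demands may be larger, they are denoted by $\text{size}_j$.

For fixed width $w$ and bounded job lengths, the dynamic program of Servakh [21] solves RCPSP in $n^{w+O(1)}$ time. Mnich and Wiese [18] asked whether the width can be removed from the exponent on identical machines. Van Bevern et al. [5] showed that, unless FPT = W[2], this is impossible already for P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ and for P3|prec, $p_j=1$, $\text{size}_j\in\{1,2\}$|$C_{\max}$. Their proofs go through Shuffle Product.

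These reductions only guarantee a difference of one time unit in a long schedule. They leave open that, for every $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be found in $f(w)\cdot\mathrm{poly}(n)$ time. We rule this out under ETH. Under SETH, we show that approximation within a small constant factor needs nearly the full exponent of the dynamic program.

**Inapproximability results.** For $\varepsilon>0$, consider the following tasks. In the first three, the width is at most $w$.

1. Approximate P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ within $1+\varepsilon$.
2. Approximate P3|chains, $p_j=1$, $\text{size}_j\in\{1,2\}$|$C_{\max}$ within $1+\varepsilon$.
3. Approximate RCPSP within $1+\varepsilon$ for chains of unit jobs that each use one of two unit-capacity resources. This is a two-machine job shop. Preemption may be allowed or forbidden.
4. Given binary words $s_1,\dots,s_w$ and $t$ with $n=|t|=\sum_i|s_i|$, distinguish two cases: $t$ is in the shuffle product of the $s_i$, or $t$ has edit distance at least $\varepsilon n$ from every word in it.

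**Theorem 1.2.**

(a) Assuming ETH, there is an $\varepsilon>0$ such that none of the tasks (1)–(4) is solvable in $f(w)\cdot n^{o(w)}$ time, for any function $f$.

(b) Assuming SETH, for every $\delta>0$ there is an $\varepsilon>0$ such that, for every $w\ge5$, none of the tasks (1)–(4) is solvable in $O(n^{(1-\delta)(w-3)})$ time.

The constant $\varepsilon$ is tiny, but it does not depend on $w$. The dependence on $\delta$ in (b) cannot be avoided: for fixed $w$, task (1) with $\varepsilon=6\delta$ is solvable in $n^{(1-\delta)w+O(1)}$ time (Proposition 3.3).

**Earlier work.** List scheduling is a $(2-1/m)$-approximation on $m$ machines [11]. Jansen and Ohnesorge [16] showed that every constant factor below 2 is NP-hard when $m$, and thus the width, is unbounded. Günther et al. [12] gave a fully polynomial-time approximation scheme for each fixed width, where the degree of the polynomial grows with $w$. By Theorem 1.2(a), under ETH the degree must grow even for two machines and one fixed accuracy.

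Two job lengths are needed in (1), since unit jobs can be scheduled optimally in polynomial time on any fixed number of machines [15, 19]. Exact hardness results for the width go back to Bodlaender and Fellows [6], and Bodlaender and Mallem [7] recently proved Shuffle Product XNLP-complete. We know of no earlier inapproximability result for (1)–(4) with respect to $w$. Our hypotheses are stronger than FPT ≠ W[2], so Theorem 1.2 does not replace the exact results.

**Proof outline.** As in [5, 6], a word stores information in its offset against $t$. We use nested offsets to store the messages of a prover in an interactive oracle proof [3]. In between, $t$ runs through all coin tosses of the verifier. An interleaving can change an offset so rarely that it is essentially committed to a message before the next coins appear.

Interaction is what gives the nearly optimal exponent. Ron-Zewi and Rothblum [20] showed that interactive oracle proofs can be barely longer than a satisfying assignment. Proof systems have been used for other fine-grained gaps in [1, 9].

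The construction first uses a large alphabet. We then replace letters by words that oscillate at different frequencies. This adapts ideas of Mastrolilli and Svensson [17], who use tuples of frequencies for job shops, and of Bukh and Guruswami [8].

**Preliminaries.** The *width* of a partial order is the maximum number of pairwise incomparable elements. The *shuffle product* of some words consists of all their interleavings. By $t[y]$ we denote the letter at position $y$ of $t$.

ETH [13, 14] says that, for some $c>0$, 3-SAT with $N$ variables is not solvable in $O(2^{cN})$ time. SETH says that, for every $c<1$, there is a $\kappa$ such that $\kappa$-SAT is not solvable in $O(2^{cN})$ time. All algorithms are deterministic. In the reductions, $N$ is assumed to be large, and asymptotic notation refers to $N\to\infty$ with $k$, $\kappa$, and $\gamma$ fixed.

## 2 A gap theorem for shuffle products

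This section constructs shuffle instances with a constant gap. Section 2.1 does so over a large alphabet, and Section 2.2 reduces the alphabet to two letters. The second step splits letters into many parts, so we measure the gap fractionally.

**Definition 2.1 (alignment, value, packable, balanced).** An *instance* $I$ consists of *source words* $s_1,\dots,s_{k+1}$ and a *target* $t$. An *alignment* gives a weight $\mu(x,y)\ge0$ to each pair of a source position $x$ and a target position $y$ such that

- (A1) the weights at each source position and at each target position sum to at most 1,
- (A2) if $x<x'$ lie in the same source word and $\mu(x,y),\mu(x',y')>0$, then $y\le y'$, and
- (A3) $\mu(x,y)>0$ only if $x$ and $y$ carry the same letter.

The *value* $\mathrm{val}(I)$ is the maximum total weight of an alignment, divided by $|t|$.

The instance is *packable* if the source words occur in $t$ as pairwise disjoint subsequences. It is *balanced* if every letter occurs in $t$ at least as often as in all source words together. Its *surplus* is $|t|-\sum_i|s_i|$.

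**Theorem 2.2.** For all $\kappa\ge3$ and $\gamma>0$, there is an $\eta>0$ such that the following holds for every fixed $k\ge1$. A $\kappa$-CNF formula $\varphi$ with $N$ variables can be transformed in $2^{(1+\gamma)N/k+o(N)}$ time into a balanced binary instance $I$ with $k+1$ source words and surplus $o(|t|)$ such that

(i) if $\varphi$ is satisfiable, then $I$ is packable, and

(ii) if $\varphi$ is unsatisfiable, then $\mathrm{val}(I)\le1-\eta$.

### 2.1 A gap over a large alphabet

**Definition 2.3 (oracle proof).** An *oracle proof* has $R$ rounds. In round $j$, the prover sends a message of $N_j$ bits, and then the verifier announces uniformly random *coins* $c_j$ from a finite set $C_j$. At the end, the verifier reads $q$ bits of the messages, at positions determined by the coins. It accepts or rejects based on these bits and the coins.

The next lemma is a variant of the theorem of Ron-Zewi and Rothblum [20]. Since we also need the bound on the coins, we prove it in the Appendix.

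**Lemma 2.4.** For all $\kappa\ge3$ and $\gamma'>0$, there are constants $R$, $q$, and $\pi_0>0$ such that each $\kappa$-CNF formula $\varphi$ with $N$ variables has an oracle proof with the following properties.

(i) One has $\sum_jN_j\le(1+\gamma')N$ and $\prod_j|C_j|=2^{o(N)}$. The verifier runs in $2^{o(N)}$ time.

(ii) If $\varphi$ is satisfiable, then some prover is always accepted.

(iii) Otherwise, every prover is rejected with probability at least $\pi_0$.

Choose an integer $\beta\ge1$ and $\gamma'>0$ with $(1+1/\beta)(1+\gamma')\le1+\gamma$, and take the oracle proof of Lemma 2.4. Let $B:=2^{\beta+1}$. After padding, cut message $j$ into $k$ *shares*, each consisting of $D_j:=\lceil N_j/(k\beta)\rceil$ *symbols* of $\beta$ bits. Let $M_j:=B^{D_j}$.

We store a share as the difference of two integers. For base-$B$ digits $\alpha$ and $\alpha'$, put
$$\alpha\ominus\alpha':=\bigl\lfloor((\alpha-\alpha')\bmod B)/2\bigr\rfloor .$$
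In round $j$, for integers $r,r'\ge0$, let $r\ominus r'$ be the share obtained by applying $\ominus$ to their $D_j$ lowest digits.

The *offset* of a share is the number $d<M_j$ whose digits are twice its symbols. If $r\equiv r'+d\pmod{M_j}$, then $r\ominus r'$ is that share. Indeed, each digit difference is an even digit of $d$ plus a carry of 0 or 1.

**Construction 2.5.** An *address* is a tuple
$$(r_1,z_1,c_1,\ \dots,\ r_R,z_R,c_R,\ u)$$
with $z_j\in\{1,\dots,N\}$, $c_j\in C_j$, and $u\in\{0,\dots,B-1\}^q$. For the source words, $0\le r_j<NM_j$. For the target, $0\le r_j<(N+1)M_j$. Deleting all $r_j$ from an address yields its *tag*. Each tag has two letters of its own, which we write as $a$ and $b$.

The coins of an address determine the queries. Suppose that query $l$ reads from symbol $e_l$ of share $i_l$ of message $j_l$. Let $\alpha_l$ be digit $e_l$ of the entry $r_{j_l}$ of the address.

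Each word is the concatenation of one *piece* per address, in lexicographic order.

- For $i\le k$, the piece of $s_i$ is $a^{q_i-q_i'}\,b^{q_i}\,a^{q_i'}$. Here, $q_i$ is the number of queries $l$ with $i_l=i$, and $q_i'$ is the number of these with $\alpha_l=u_l$.
- The piece of $s_{k+1}$ is $a^q$.
- For $t$, run the verifier, answering each query $l$ from the symbol $\alpha_l\ominus u_l$. The piece is $a^qb^qa^q$ if it accepts, and $a^{q+1}b^qa^{q-1}$ if it rejects.

Informally, $u$ is a guess of the relevant digits of the source addresses. The target penalizes a guess that is correct and leads to rejection.

**Observation 2.6.** The instance $I_0$ of Construction 2.5 has the following properties.

(i) For each tag, a target piece contains $2q$ letters $a$ and $q$ letters $b$. So does any collection of one piece from each source word. The tag has $(1+1/N)^R$ times as many addresses in $t$ as in a source word. Hence, $I_0$ is balanced with surplus $o(|t|)$.

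(ii) The alphabet has size $2^{o(N)}$.

(iii) Since $\prod_jM_j\le B^R\,2^{(1+\gamma)N/k}$, the instance is computable in $2^{(1+\gamma)N/k+o(N)}$ time.

**Lemma 2.7.** Let $\eta_0:=\pi_0/(3qB^q)$. If $\varphi$ is satisfiable, then $I_0$ is packable. Otherwise, $\mathrm{val}(I_0)\le1-\eta_0+o(1)$.

*Proof.* A *state of depth $j$* consists of an address prefix $(r_1,z_1,c_1,\dots,r_j,z_j,c_j)$ for $t$ and a prefix $(r_1^i,z_1,c_1,\dots,r_j^i,z_j,c_j)$ for each $s_i$. The entries $z$ and $c$ are the same for all words.

A state defines a *subinstance*, formed by the pieces whose addresses have these prefixes. It also defines a transcript of $j$ rounds: the coins are $c_1,\dots,c_j$, and share $i$ of message $j'$ is $r_{j'}\ominus r_{j'}^i$. Let $\pi$ be the smallest rejection probability that a prover can achieve when continuing this transcript. By downward induction on $j$, we prove:

(i) If $\pi=0$, then the subinstance is packable.

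(ii) The subinstance has value at most $1-\pi/(3qB^q)+(R-j)(k+1)/N$.

The case $j=0$ is the lemma.

*Depth $R$.* Pieces with different $u$ use different letters, so we treat them separately. Let $u^*_l$ be the digit $\alpha_l$ in the prefix of $s_{i_l}$. Then $\sum_iq_i'=q$ for $u=u^*$, and $\sum_iq_i'\le q-1$ for all other $u$. Moreover, the target piece for $u^*$ reflects the verifier's decision on the transcript.

Suppose that $u\ne u^*$ or that the verifier accepts. Place the three runs of each piece of $s_1,\dots,s_k$ into the corresponding runs of the target piece. They fit, and $q$ letters $a$ remain for $s_{k+1}$. This proves (i).

Now suppose that the verifier rejects. For $u=u^*$, the source pieces are the words $b^{q_i}a^{q_i}$ and $a^q$, and the target piece is $a^{q+1}b^qa^{q-1}$. Consider any alignment.

If a letter $a$ of some $s_i$ with $i\le k$ sends weight to the first run of the target, then, by (A2), the $q_i\ge1$ letters $b$ of that piece send no weight. Otherwise, the $q$ letters $a$ of $s_1,\dots,s_k$ send weight only to the last run, hence at most $q-1$ in total. In both cases, the target piece receives weight at most $3q-1$. The target of the subinstance has length $3qB^q$, so (ii) follows.

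*From depth $j$ to depth $j-1$, claim (i).* Take a next message after which the prover can still force acceptance. Let $d_1,\dots,d_k$ be the offsets of its shares, and let $d_{k+1}:=0$. We place the part of $s_i$ with next entries $(r',z,c)$ into the part of $t$ with next entries $(r'+d_i,z,c)$. That part exists, and the placement preserves order.

To see that everything fits, fix a target part $(r,z,c)$ and extend the state by $r_j^i:=(r-d_i)\bmod M_j$. The new transcript contains the chosen message, so its subinstance is packable by induction. A part of $s_i$ depends on $r'$ only through $r'\bmod M_j$. Thus, the parts placed into $(r,z,c)$ are among the source words of this packable subinstance.

*From depth $j$ to depth $j-1$, claim (ii).* Fix an alignment. Split each source word of the subinstance into $NM_j$ *sections* according to $r_j$. Split the target into $(N+1)M_jN$ equally long *cells* according to $(r_j,z_j)$. Call a cell *mixed* if it receives weight from two sections of the same source word.

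A mixed cell receives weight from both sides of some boundary between consecutive sections. By (A2), at most one cell can do so for a given boundary. Hence, there are at most $(k+1)NM_j$ mixed cells, which is a fraction of at most $(k+1)/N$.

Consider a cell $(r,z)$ that is not mixed. For each $i$, let $r_j^i$ be the section of $s_i$ from which the cell receives weight, or an arbitrary section if there is none. These choices determine message $j$, independently of $c_j$.

Because letters are tagged, the part $(r,z,c)$ of the cell receives weight only from the parts $(r_j^i,z,c)$ of the source words. These parts form a subinstance of depth $j$. Let $\pi_c$ be its smallest rejection probability. As the message is the same for all $c$, the average of $\pi_c$ over $c\in C_j$ is at least $\pi$. By induction, the weight received by the cell, divided by its length, is at most
$$1-\pi/(3qB^q)+(R-j)(k+1)/N.$$
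Accounting for the mixed cells adds at most $(k+1)/N$. ∎

### 2.2 Reducing the alphabet

We now shrink the alphabet without adding source words. The idea is that a quickly oscillating word can be aligned with a slowly oscillating one only by skipping many of its own letters.

**Construction 2.8.** Let $g\ge2$ and $F\ge1$ be integers, $P:=gN$, and $\ell:=P^F$. For $0\le e<F$, let $\omega_e$ be the word of length $\ell$ obtained by repeating
$$1^{P^e}\,2^{P^e}\cdots g^{P^e}.$$
Let $I$ be an instance over an alphabet $\Sigma$, and let $\phi\colon\Sigma\to\{0,\dots,F-1\}^D$. Replace each letter $\sigma$ by a *block* of length $\ell$ over $\{1,\dots,g\}^D$ whose $d$th coordinate spells $\omega_{\phi(\sigma)_d}$, for each $d$. Call the result $I'$.

This preserves packability, balance, and the ratio of the surplus to the target length.

Consider an alignment of $I'$ of weight $(1-\Delta)\ell|t|$, where $t$ is the target of $I$. For positions $x$ and $y$ of $I$, let $\bar\mu(x,y)$ be the weight between their blocks, divided by $\ell$. Then $\bar\mu$ has total weight $(1-\Delta)|t|$ and satisfies (A1) and (A2), but possibly not (A3).

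Write $\sigma_x$ and $\sigma_y$ for the letters at $x$ and $y$. Call the pair $(x,y)$ *fast* if $\phi(\sigma_x)_d<\phi(\sigma_y)_d$ for some $d$.

**Lemma 2.9.** If $I$ is balanced, then the total weight of $\bar\mu$ on fast pairs is at most
$$\Bigl(\frac{\Delta}{g-1}+\frac{k+2}{P}\Bigr)|t|.$$

*Proof.* For each fast pair $(x,y)$ of positive weight, fix a coordinate in which the block of $x$ spells $\omega_{e'}$ and the block of $y$ spells $\omega_e$ with $e'<e$. In this coordinate, the block of $y$ consists of $\ell/P^e$ runs of equal symbols.

Fix a run that receives weight from the block of $x$, and let $v$ be its symbol. Let $J$ be the shortest interval in the block of $x$ that contains all positions sending weight to this run. By (A2), interior positions of $J$ can send weight only to this run.

Suppose that $J$ meets $h$ runs of the symbol $v$ in $\omega_{e'}$. Then it sends weight at most $hP^{e'}$ to the fixed run. Between those $h$ runs lie $U_J:=(h-1)(g-1)P^{e'}$ interior positions with other symbols, and these send no weight at all. Thus, the weight sent is at most $U_J/(g-1)+P^{e'}$.

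We sum this bound over all fast pairs and their runs. By (A2), the intervals $J$ have pairwise disjoint interiors. As $I'$ is balanced, at most $\Delta\ell|t|$ source positions send no weight. Hence, $\sum_JU_J\le\Delta\ell|t|$.

The terms $P^{e'}$ add up to at most $\ell/P$ per pair. By (A2), each $s_i$ takes part in at most $|s_i|+|t|$ pairs of positive weight. So there are at most $(k+2)|t|$ such pairs. Dividing by $\ell$ gives the claim. ∎

*Proof (of Theorem 2.2).* We start with $I_0$ and apply Construction 2.8 repeatedly. Packability, balance, and relative surplus are preserved. It remains to bound the size and, for unsatisfiable $\varphi$, the value.

Whenever we view letters as tuples $(e_1,e_2,\dots)$ over $\{0,\dots,F-1\}$, we can use
$$\phi(e_1,e_2,\dots):=(e_1,\,F-1-e_1,\,e_2,\,F-1-e_2,\,\dots).\tag{2.1}$$
Then every pair of positions with distinct letters is fast. Deleting the fast pairs from $\bar\mu$ therefore leaves an alignment of $I$, and Lemma 2.9 gives
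$$\mathrm{val}(I')\le\mathrm{val}(I)+\frac1{g-1}+\frac{k+2}{N}.\tag{2.2}$$

*Step 1: polylogarithmic alphabet.* Let $L:=\lceil\log_2N\rceil$ and $g:=L^2$. The alphabet of $I_0$ embeds into $\{1,\dots,g\}^D$ for $D=2^L$.

While $D\ge4$, view a letter as a tuple of $D/4$ numbers below $F:=g^4$ and use (2.1). The new alphabet is $\{1,\dots,g\}^{D/2}$. After $L-1$ applications, it has size $g^2$.

By (2.2), the value has grown by $O(1/L)$ in total. The length has grown by a factor of at most $(gN)^{g^4L}=2^{o(N)}$.

*Step 2: constant alphabet.* View a letter as a single number below $F:=L^4$. Use (2.1) once more, now with $g:=\lceil4/\eta_0\rceil+1$. The resulting instance $I_1$ has an alphabet of size $Q:=g^2$. By Lemma 2.7 and (2.2), one has $\mathrm{val}(I_1)\le1-\eta_0/2$.

*Step 3: binary alphabet.* Name the letters $0,\dots,Q-1$. Apply Construction 2.8 to $I_1$ with $g=2$, $D=1$, $F=Q$, and $\phi(\sigma)=\sigma$. Take an optimal alignment of the result, of value $1-\Delta$. Let $t$ be the target of $I_1$.

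Let $W_<$ and $W_>$ be the weights of $\bar\mu$ on pairs with $\sigma_x<\sigma_y$ and $\sigma_x>\sigma_y$, respectively. Lemma 2.9 gives $W_<\le(\Delta+o(1))|t|$. To bound $W_>$, we use balance:
$$\sum_{x,y}\bar\mu(x,y)\sigma_x\le\sum_x\sigma_x\le\sum_y\sigma_y\le\sum_{x,y}\bar\mu(x,y)\sigma_y+Q\Delta|t|.$$
It follows that $W_>\le QW_<+Q\Delta|t|$. Deleting both kinds of pairs leaves an alignment of $I_1$, so
$$1-\eta_0/2\ge\mathrm{val}(I_1)\ge1-(2Q+2)\Delta-o(1).$$
Thus, $\Delta\ge\eta:=\eta_0/(6Q)$ for large $N$. This constant depends only on $\kappa$ and $\gamma$.

Steps 2 and 3 also multiply the length by $2^{o(N)}$. The running time now follows from Observation 2.6(iii). ∎

## 3 Scheduling problems parameterized by width

Section 3.1 transfers the gap to scheduling and proves Theorem 1.2. Section 3.2 gives the complementary algorithm.

### 3.1 Lower bounds

The first construction below is that of van Bevern et al. [5], and the second is a variant of theirs. We have to show that they preserve a constant gap.

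**Construction 3.1.** Let $I$ be an instance over $\{1,2\}$. Each source word becomes a chain of *workers*, one per letter. The target becomes a *floor*. For the three scheduling tasks, we proceed as follows.

1. A worker for letter $\sigma$ has length $\sigma$. For each position $y$ of $t$, the floor has a job $f_y$ of length $t[y]$. It precedes two mutually incomparable unit jobs, which precede $f_{y+1}$ if that job exists. Let $T:=\sum_y(t[y]+1)$.
2. A worker for letter $\sigma$ has size $\sigma$. The floor is a chain whose $y$th job $f_y$ has size $3-t[y]$. Let $T:=|t|$.
3. A worker for letter $\sigma$ uses resource $\sigma$. The floor is a chain whose $y$th job $f_y$ uses resource $3-t[y]$. Let $T:=|t|$.

For balanced $I$, each construction has $O(|t|)$ jobs and width at most $k+3$. Moreover, $T\le3|t|$, and the floor alone needs $T$ time units.

**Lemma 3.2.** Let $I$ be balanced with surplus $E$. If $I$ is packable, then there is a schedule of makespan $T$. If there is a schedule of makespan $T+\Delta$, then
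$$\mathrm{val}(I)\,|t|\ge|t|-3E-18\Delta-12.$$

*Proof.* For a packable instance, run the floor without delay. Run each worker simultaneously with the job $f_y$ for the position $y$ that its letter occupies in $t$. This is feasible in all three cases.

Now consider a schedule of makespan $T+\Delta$.

In case (3), let $\mu(x,y)$ be the time for which worker $x$ and $f_y$ run simultaneously. These weights satisfy (A1)–(A3), also with preemption. The floor pauses for $\Delta$ time units, during which workers are processed for at most $2\Delta$ time units in total. So the alignment has weight at least $|t|-E-2\Delta$.

In cases (1) and (2), we first identify *slots* such that all but $X:=6\Delta+4$ workers lie in slots.

In case (2), slot $y$ consists of the $t[y]$ machines left free by $f_y$. At most $3\Delta$ workers lie outside the slots.

In case (1), the time between consecutive jobs $f_y$ and $f_{y+1}$ is at least 1, and it exceeds 1 at most $\Delta$ times. Call $y$ *tight* if $1<y<|t|$ and this time is 1 on both sides of $f_y$. All but $2\Delta+2$ positions are tight.

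For tight $y$, slot $y$ is the time on the other machine during $f_y$. The floor occupies both machines immediately before and after it, so a worker that meets the slot lies inside it. The machine time outside the floor and the slots is
$$2\Delta+\sum_{y\text{ not tight}}t[y]\le X.$$
Hence, at most $X$ workers lie outside the slots.

In both cases, slot $y$ has room $t[y]$. Let $n_2$ be the number of letters 2 in $t$. By balance, at least $n_2-E-X$ workers for letter 2 lie in slots, and each of them fills a slot of room 2. So at most $E+X$ slots of room 2 remain. They hold at most $2(E+X)$ workers for letter 1.

Every other worker in a slot is alone there, and its letter equals the room of the slot. Matching these workers to their slots gives an alignment of weight at least
$$(|t|-E)-X-2(E+X)=|t|-3E-18\Delta-12.\qquad∎$$

*Proof (of Theorem 1.2).* Apply Theorem 2.2 with $k:=w-3$, and put $\varepsilon:=\eta/60$. We first show that an algorithm for any of the four tasks decides whether $\varphi$ is satisfiable.

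For (1)–(3), use Construction 3.1. If $\varphi$ is satisfiable, then the optimal makespan is $T$. Otherwise, since $E=o(|t|)$, Lemma 3.2 forces $\Delta\ge\eta|t|/19$ for large $N$. The optimal makespan then exceeds $(1+\varepsilon)T$.

For (4), add one source word consisting only of letters 1 and one consisting only of letters 2, so that the letter counts equal those of $t$. There are now $w$ source words. If $\varphi$ is satisfiable, then $t$ is in their shuffle product.

Conversely, a word in the product at edit distance $d$ from $t$ has a common subsequence of length at least $|t|-d$ with $t$. This yields an alignment of the original source words of weight at least $|t|-d-E$. For unsatisfiable $\varphi$, we get $d\ge\eta|t|-E\ge\varepsilon|t|$.

In all cases, the reduction takes $2^{(1+\gamma)N/k+o(N)}$ time, and the same bound holds for $n$.

(a) Take $\kappa=3$ and $\gamma=1$, which fixes $\varepsilon$. An $f(w)\cdot n^{o(w)}$-time algorithm would solve 3-SAT in $O(2^{cN})$ time for every $c>0$, by choosing a sufficiently large fixed $k$. This contradicts ETH.

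(b) We may assume $\delta\le1/2$. By SETH, there is a $\kappa$ such that $\kappa$-SAT is not solvable in $O(2^{(1-\delta^2/2)N})$ time. Take this $\kappa$ and $\gamma=\delta$, which fixes $\varepsilon$.

For any $k\ge2$, the reduction takes at most $2^{(1-\delta^2)N+o(N)}$ time. So does an $O(n^{(1-\delta)k})$-time algorithm applied to its output. This contradicts the choice of $\kappa$. ∎

### 3.2 Saving a fraction of the exponent

**Proposition 3.3.** For fixed $w$ and $0<\delta<1$, P2|prec, $p_j\in\{1,2\}$|$C_{\max}$ with width at most $w$ can be approximated within $1+6\delta$ in $n^{(1-\delta)w+O(1)}$ time.

*Proof.* Partition the jobs into $w$ possibly empty chains. Remove the $\lfloor\delta w\rfloor$ chains with the fewest jobs; they contain at most $\delta n$ jobs. Schedule the other jobs optimally under the induced order, using Servakh's algorithm [5, 21].

Reinsert the removed jobs one at a time. For job $j$, let $\tau$ be the latest completion time of an already scheduled predecessor, or 0 if there is none. By transitivity, all scheduled successors start at time $\tau$ or later. Delay every job that starts at time $\tau$ or later by three time units. Both machines are then free during $[\tau+1,\tau+3)$, and we put $j$ there.

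The total delay is at most $3\delta n$, and the optimal makespan is at least $n/2$. ∎

## 4 Conclusion

Under ETH, the width does not yield a fixed-parameter $(1+\varepsilon)$-approximation for some constant $\varepsilon>0$, even on two machines with job lengths 1 and 2. Under SETH, the fraction of the exponent that approximation can save for large $w$ tends to zero with $\varepsilon$.

We have not determined the best ratio achievable in $f(w)\cdot\mathrm{poly}(n)$ time. We also do not know whether a constant gap follows from FPT ≠ W[1] or FPT ≠ W[2] alone.

## A Appendix: Proof of Lemma 2.4

The protocol combines standard components: the sum-check protocol, a column test in the style of Ames et al. [2], and a proof of proximity. The notation in this appendix is independent of Sections 2 and 3.

### A.1 Tools

**Codes.** For each $\zeta\in(0,1]$ there is a $\theta>0$ with the following property. For all large $m$, there is a systematic binary linear code $\mathcal E_m$ with message length $m$, length at most $(1+\zeta)m$, relative distance at least $\theta$, and an encoding circuit of size $O(m^{1.05})$.

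To obtain it, take a Gilbert–Varshamov code of rate close to 1 and message length $\lceil m^{1/20}\rceil$. Form its 20th tensor power, and pad messages with zeros. Encoding along one axis at a time gives the circuit size. The code can be constructed in $2^{O(m^{1/20})}$ time. Its linear extension to a field of characteristic 2 has the same distance.

**Sum-check [22].** Let $G$ be a polynomial in $\nu$ variables of individual degree at most $d$ over a finite field $\mathbb F$, and let $H\subseteq\mathbb F$. In each of $\nu$ rounds, the prover sends a univariate polynomial $g_i$ of degree at most $d$, and the verifier announces a random $\xi_i\in\mathbb F$. At the end, the verifier checks
$$\sum_{x\in H}g_1(x)=0,\qquad\sum_{x\in H}g_{i+1}(x)=g_i(\xi_i)\ \text{ for }i<\nu,\qquad g_\nu(\xi_\nu)=G(\xi).$$
If $G$ sums to zero over $H^\nu$, then the honest prover always passes. Otherwise, every prover passes with probability at most $\nu d/|\mathbb F|$.

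**Proofs of proximity [4, 10].** A Boolean circuit of size $S$ can be turned in polynomial time into a tester that uses $O(\log S)$ random bits. The tester non-adaptively reads $O(1)$ bits of an input to the circuit and of a proof of length $S\cdot\mathrm{polylog}\,S$. Every satisfying input has a proof that is always accepted. An input at relative distance at least $\Delta$ from all satisfying inputs is rejected with probability $\Omega(\Delta)$, whatever the proof.

### A.2 A verifier that reads few messages

Let $h:=\lceil N^{1/10}\rceil$, let $\mathbb F$ be the field of size $2^{3h}$, and choose $H\subseteq\mathbb F$ of size $h$ containing 0 and 1. Choose $\zeta$ with $(1+\zeta)^2<1+\gamma'$.

After adding unused variables, index the variables by $H^9\times H$. An assignment is then a binary $h^9\times h$ matrix $X$. Its interpolation polynomial of individual degree less than $h$ is
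$$\hat X(z,z')=\lambda(z)^{\mathsf T}X\lambda'(z')\qquad(z\in\mathbb F^9,\ z'\in\mathbb F),$$
where $\lambda$ and $\lambda'$ are the vectors of Lagrange basis polynomials.

Write each clause, repeating literals if necessary, as a tuple $(v_1,b_1,\dots,v_\kappa,b_\kappa)\in H^{11\kappa}$. Here, $v_l\in H^{10}$, $b_l\in\{0,1\}$, and literal $l$ is false exactly if $X(v_l)+b_l=1$. Number the distinct clauses consecutively. The protocol is as follows.

1. The prover encodes each row of $X$ by $\mathcal E_h$. It sends the resulting matrix $Y$, with columns $Y_1,\dots,Y_{h'}$, where $h'\le2h$. The verifier announces a random $\rho\in\mathbb F$.
2. Let $\hat W$ be the polynomial of individual degree less than $h$ that is $\rho^i$ at clause $i$ and zero elsewhere on $H^{11\kappa}$. The parties exchange the sum-check messages, with $d=2h$, for
$$G:=\hat W\cdot\prod_{l=1}^\kappa\bigl(\hat X(v_l)+b_l\bigr).$$
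In the resulting random point $\xi$, write the entry $v_l$ as $(z_l,z'_l)$.
3. The prover sends $u_l:=\lambda(z_l)^{\mathsf T}X\in\mathbb F^h$ for $l=1,\dots,\kappa$. The verifier announces a random column number $c$ and a random $\mathbb F_2$-linear map $\psi\colon\mathbb F^\kappa\to\mathbb F_2$.

The verifier then applies two tests.

- (T1) It checks the sum-check equations, using $u_l\lambda'(z'_l)$ in place of $\hat X(v_l)$.
- (T2) It checks that $\psi$ vanishes on the vector $\bigl(\lambda(z_l)^{\mathsf T}Y_c-\mathcal E_h(u_l)_c\bigr)_{l=1}^\kappa$.

The sum of $G$ over $H^{11\kappa}$ is the sum of $\rho^i$ over the violated clauses $i$. Hence, the honest prover with a satisfying assignment always passes.

Now let $\varphi$ be unsatisfiable, and let $Y$ be an arbitrary binary first message. Call a set $J$ of columns *consistent* if $Y$ agrees on $J$ with the row encoding of some binary matrix. All consistent sets with more than $(1-\theta/2)h'$ columns determine the same matrix, by the distance of the code. Let $X$ be this matrix, or an arbitrary one if there is no such set. Note that $X$ depends only on $Y$.

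Since $X$ violates a clause, the sum of its polynomial $G$ is nonzero except with probability $O(N^\kappa/|\mathbb F|)$. Thus, with probability $1-o(1)$, the sum-check equations with the true value $G(\xi)$ do not all hold.

For each inconsistent set $J$, fix a binary vector $\chi_J$ supported on $J$ that is orthogonal to all codewords of $\mathcal E_h$ and satisfies $Y\chi_J\ne0$. Then $\lambda(z)^{\mathsf T}Y\chi_J$ is a nonzero polynomial in $z$ of total degree less than $9h$. The probability that any of these polynomials vanishes at $z_1$ is at most $2^{2h}\cdot9h/2^{3h}=o(1)$.

Exclude these events of probability $o(1)$. Let $J$ be the set of columns $c$ for which the vector in (T2) is zero. This set is consistent, since otherwise
$$\lambda(z_1)^{\mathsf T}Y\chi_J=\mathcal E_h(u_1)\chi_J=0.$$

If $|J|>(1-\theta/2)h'$, then the encodings of $u_l$ and $\lambda(z_l)^{\mathsf T}X$ agree on $J$, so these two vectors are equal for every $l$. Then (T1) uses the true value $G(\xi)$ and fails. Otherwise, (T2) fails with probability at least $\theta/4$ over $c$ and $\psi$. Altogether, the verifier rejects with probability at least $\theta/4-o(1)$.

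### A.3 A verifier that reads few bits

The prover now encodes each column of $Y$, and each later message, by the code of the appropriate length. The first message then has at most $(1+\zeta)^2h^{10}$ bits. The later ones have $O(h^2)$ bits each.

For fixed coins, define a circuit whose input consists of the encoded column $Y_c$ and the encoded later messages. Repeat each later message until its copies together are between once and twice as long as the encoded column. A query to a copy is answered from the original message. The circuit checks that the copies agree, that all parts are codewords, and that their contents pass (T1) and (T2).

Checking the copies and codewords takes $O(h^{9.45})$ gates. Test (T2) depends on $Y_c$ only through one parity of its bits, with coefficients determined by the coins. The rest of both tests takes $O(h)$ field operations, hence $O(h^4)$ gates, because all coefficients that depend only on $\varphi$ and the coins are built in. So the circuit has size $O(N^{0.95})$.

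In one last round, the prover sends a proof of proximity for this circuit, of length $o(N)$, and the verifier runs the tester. There are $R=11\kappa+3$ rounds and $O(1)$ queries. The messages have at most $(1+\gamma')N$ bits in total. The number of coin sequences and the running time are $2^{O(h)}$. This proves (i), and (ii) is preserved.

For (iii), replace each encoded column and each later encoded message by a nearest codeword. This turns any prover into a prover for the protocol of Section A.2, which fails (T1) or (T2) with probability at least $\theta/4-o(1)$.

When it fails, every satisfying input of the circuit contains, in some part, a codeword other than the chosen nearest one. It therefore differs from the actual input in at least a $\theta/2$ fraction of that part, and in at least a $\theta/(4R)$ fraction overall. The tester then rejects with probability $\Omega(\theta/R)$. Hence, (iii) holds with a constant $\pi_0=\Omega(\theta^2/R)$. ∎
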